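# The dimension and the multi-cut facets of the *p*-cycle polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Hartmann and Özlük's formula for the dimension of the $p$-cycle polytope of the complete directed graph $K_n$, for all $2\le p\le n$. One identity, obtained by deleting a fixed node from the cycles through it, settles every case with $p\ge3$. This includes the Hamiltonian case and the case $(n,p)=(4,3)$, for which the original proof relies on a citation and a computer calculation. For $2<p<n$, we then determine when the degree constraints induce facets and shorten the proof of the facet characterization for multi-cut inequalities. The published form of that characterization needs one correction, for the multi-cut inequalities that are degree constraints.

*Keywords:* $p$-cycle; Dimension; Facet; Traveling salesman

## 1. Introduction

The aim of this note is to simplify the computation of the dimension of the $p$-cycle polytope $Q^n_p$, the convex hull of the incidence vectors of the simple directed cycles with $p$ arcs in $K_n$. The formula is Theorem 1 of Hartmann and Özlük [4]. We take it as their main theorem, since their facet results rest on it. We also treat the facet result with the longest proof in [4], Theorem 17 on multi-cut inequalities.

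For $p\ge3$, the proof in [4] has three unrelated parts. The case $p=n$ is quoted from Grötschel and Padberg [3], and $Q^4_3$ is handled by computer. In the remaining cases, a four-node identity shows that a vector constant on $p$-cycles is constant on 3-cycles and then on 2-cycles. Node potentials are then constructed and verified, and a determinant gives the rank of the equality set. Later work of Stephan [9] and of Kaibel and Stephan [6] quotes these results, and we know of no other proof of the full formula.

We replace all three parts by one identity, Lemma 2, which is proved in a few lines. It is an explicit form of the theorem that all tours have the same cost exactly when $c_{ij}=\alpha_i+\beta_j$ (see Berenguer [1] and Gilmore et al. [2]). The devices in its proof are also known. Queyranne and Wang [8] delete a node to pass from undirected tours to Hamilton paths. Normalizing the costs at one node and comparing the paths contained in a cycle are familiar in this setting (see also Kabadi and Punnen [5]). Our simplification is to keep track of the constant in the identity and apply it to all node sets containing one fixed node. The dimensions can then be read off.

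Section 2 contains the complete proof of the dimension formula, using only elementary linear algebra. Section 3 applies it to the degree and multi-cut inequalities. The other results of [4] are not reproved.

## 2. Basic results

Let $N=\{1,\dots,n\}$ be the node set of $K_n$. All cycles are simple and directed. We write $c(F)$ for the total cost of an arc set $F$, $w(S)=\sum_{j\in S}w_j$ for a node set $S$, and $x(S:T)$ for the sum of $x_{ij}$ over the arcs from $S$ to $T$.

A *potential vector* has the form $c_{ij}=\pi_i-\pi_j$. These vectors give every cycle cost zero and form a space of dimension $n-1$. A vector $c$ is *reduced* at a node $o$ if $c_{jo}=0$ for all $j\ne o$. Every vector is uniquely the sum of a potential vector and a vector reduced at $o$.

**Theorem 1.** *For $2\le p\le n$,*

$$
\dim Q^n_p=\begin{cases}\binom n2-1,& p=2,\\ n^2-2n,& 2<p<n,\ n\ge5,\\ n^2-3n+1,& p=n\ge3,\\ 6,& p=3,\ n=4.\end{cases}
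$$

**Proof.** The $\binom n2$ cycles of length two are arc-disjoint, so $Q^n_2$ is a simplex with $\binom n2$ vertices. For $p\ge3$ we use the following lemma.

**Lemma 2.** *Let $c$ be reduced at $o$, put $w_j=c_{oj}$, and let $S$ be a set of $m\ge2$ nodes other than $o$. All cycles with node set $S\cup\{o\}$ have cost $c_0$ if and only if*

$$
c_{ij}=w_j+\frac{c_0-w(S)}{m-1}\qquad(i\ne j\in S).
$$

**Proof.** Put $d_{ij}=c_{ij}-w_j$. A cycle on $S\cup\{o\}$ costs $w(S)+d(\Pi)$, where $\Pi$ is the path of $m-1$ arcs left when $o$ is deleted. This proves sufficiency. Conversely, any arc within $S$ lies on a cycle $\Gamma$ with node set $S$. Deleting any one arc of $\Gamma$ leaves such a path, whose $d$-cost must be $c_0-w(S)$. So all arcs of $\Gamma$ have the same $d$-cost, namely $(c_0-w(S))/(m-1)$. $\square$

Let $Z$ be the space of vectors reduced at node 1 that give every $p$-cycle cost zero. The orthogonal complement of the span of the $p$-cycles is the direct sum of $Z$ and the potential vectors. Since $Q^n_p$ lies in the hyperplane $x(N:N)=p$, which misses the origin,

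$$
\dim Q^n_p=n(n-1)-(n-1)-\dim Z-1=n^2-2n-\dim Z. \tag{1}
$$

By Lemma 2, a reduced vector $c$ vanishes on the $p$-cycles through node 1 if and only if

$$
c_{ij}=w_j-\frac{w(S)}{p-2}\qquad(S\subseteq N\setminus\{1\},\ |S|=p-1,\ i\ne j\in S). \tag{2}
$$

In particular, $c$ is determined by $w_2,\dots,w_n$.

*If $p=n$,* there is only one set $S$, and every $p$-cycle visits node 1. So $w$ is arbitrary and $\dim Z=n-1$.

*If $3<p<n$,* take distinct $u,v\ne1$ and a set $T$ of $p-2$ nodes outside $\{1,u,v\}$. Applying (2) to an arc within $T$, with $S=T\cup\{u\}$ and with $S=T\cup\{v\}$, gives $w_u=w_v$. Every arc avoiding node 1 therefore costs $-w_2/(p-2)$. A $p$-cycle avoiding node 1 now forces $w=0$, so $\dim Z=0$.

*If $3=p<n$,* then (2) reads $c_{ij}=-w_i$ and does not restrict $w$. The triangles avoiding node 1 require precisely that $w_i+w_j+w_k=0$ for all distinct $i,j,k\ne1$. For $n=4$ this is one equation in three unknowns, so $\dim Z=2$. For $n\ge5$, exchanging one index shows that $w$ is constant, hence zero, so $\dim Z=0$.

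Substitution in (1) completes the proof. $\square$

**Corollary 3.** *Let $2<p<n$ and $n\ge5$. All $p$-cycles have the same cost under $c$ if and only if $c$ is a multiple of the all-ones vector $\mathbf 1$ plus a potential vector.*

**Proof.** If the common cost is $c_0$, the reduced part of $c-(c_0/p)\mathbf 1$ lies in $Z=\{0\}$. The converse is clear. $\square$

## 3. Facets and valid inequalities

From now on $2<p<n$. A $p$-cycle is *tight* for an inequality if it satisfies it with equality. We use the standard criterion [7, Theorem I.4.3.6]: a nonempty proper face $\{x\in Q:ax=a_0\}$ of a polytope $Q$ is a facet if and only if every linear function constant on it is a multiple of $ax$ plus a linear function constant on $Q$.

### 3.1. Degree inequalities

**Theorem 4** ([4, Theorem 11]). *The degree constraint $x(\{j\}:N)\le1$ induces a facet of $Q^n_p$ if and only if $p\ge4$ or $n=4$.*

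**Proof.** Take $j=1$, and let $Z'$ be the space of reduced vectors satisfying (2). As in (1), the face has dimension $n^2-2n-\dim Z'$. The proof of Theorem 1 gives $\dim Z'=1$ for $p\ge4$ and $\dim Z'=n-1$ for $p=3$. This equals $\dim Z+1$ exactly in the stated cases. $\square$

### 3.2. Multi-cut inequalities

Partition $N$ into *blocks* $N_1,\dots,N_t,R$ of sizes $n_1\ge\dots\ge n_t\ge1$ and $r\ge0$. Suppose that $1\le q\le t-2$ and

$$
n_1+\dots+n_q+r\le p-1. \tag{3}
$$

Put $z(S)=x(N\setminus S:S)$, which counts how often a cycle enters $S$. The *multi-cut inequality* is

$$
ax:=\sum_{s=1}^t z(N_s)\ge q+1. \tag{4}
$$

For a $(q+1)$-subset $I$ of $\{1,\dots,t\}$, let $U_I=R\cup\bigcup_{s\in I}N_s$. Call $I$ *feasible* if $|U_I|\ge p$, and *slack* if $|U_I|>p$. Let $h=t$ if $n_t>1$, and $h=t-1$ otherwise.

**Theorem 5.** *Under these assumptions, (4) is valid for $Q^n_p$. If $n_1=r=1$ and $q=p-2$, it induces a facet if and only if $p\ge4$ or $n=4$. Otherwise it induces a facet if and only if*

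- (i) *$\{2,\dots,q+2\}$ is feasible,*
- (ii) *$\{1,\dots,q-1,t-1,t\}$ is feasible,*
- (iii) *$\{1,\dots,q,h\}$ is slack,*

*and none of the following holds:*

- (E1) *$r=0$ and $q=1$;*
- (E2) *$r=0$, $q=2$, and either $t=4$ or $\{3,4,5\}$ is not feasible;*
- (E3) *$r=0$, $q=2$, $t\ge5$, and $\{2,3,t\}$ is not feasible;*
- (E4) *$r=q=1$ and $n_t=1$;*
- (E5) *$r=q=1$ and $\{2,3\}$ is not slack.*

*Note:* These are the conditions of [4, Theorem 17], except that the case $n_1=r=1$, $q=p-2$ is not set apart there. It has to be: (iii) fails in that case, but (4) reads $p-z(R)\ge p-1$, which is a degree constraint.

The plan of contracting the blocks, and several of the equations and exchanges below, come from [4]. We replace the auxiliary valid inequalities used there for necessity by a single test, and most of the coefficient calculations by one swap of two nodes.

**Proof.** By (3), every $p$-cycle visits at least $q+1\ge2$ of the sets $N_s$, so (4) is valid. A $p$-cycle is tight exactly when it visits $q+1$ of them, each in a single path. Their indices then form a feasible set.

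The case $n_1=r=1$, $q=p-2$ is Theorem 4, and we exclude it from now on. If $n=4$, this leaves $r=0$, and (iii) fails. Then either $t=4$ and $ax$ is constant, or the sizes are $2,1,1$ and there are only four tight cycles. Neither gives a facet of the 6-dimensional polytope $Q^4_3$. So assume $n\ge5$.

*Necessity.* Let $(s_1,\dots,s_k)$ denote a $k$-cycle with one node in each of the distinct blocks $N_{s_1},\dots,N_{s_k}$, in that order. Suppose that (4) induces a facet and that $gx$ is constant on the tight cycles. By Corollary 3, $g$ is $\mu a+\lambda\mathbf 1$ plus a potential vector. Hence $g$ has the same value $k(\mu+\lambda)$ on all cycles $(s_1,\dots,s_k)$. Each row of the following table contradicts this.

| Case | Equation for all tight cycles | Cycles on which its left side differs |
|---|---|---|
| (i) fails | $z(N_1)=1$ | $(1,2)$, $(2,3)$ |
| (ii) fails | $x(N_{t-1}:N_t)=0$ | $(t-1,t)$, $(1,t)$ |
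| (iii) fails, $u\ne v\in N_h$ | $z(\{u\})-z(\{v\})=0$ | $(1,h)$ through $u$, $(1,h)$ through $v$ |
| (E1) | $x(N_1:N_2)-x(N_2:N_1)=0$ | $(1,2,3)$, $(3,2,1)$ |
| (E2) | $z(N_1\cup N_2)=1$ | $(1,2)$, $(1,3)$ |
| (E3) | $z(N_1\cup N_t)-z(N_1)=0$ | $(1,t)$, $(1,2)$ |
| (E4) | $z(R\cup N_t)-z(R)=0$ | $(1,t)$, $(1,2)$ |
| (E5) | $z(N_1\cup R)=1$ | $(1,2)$, $(2,3)$ |

The first three equations hold because a tight cycle, respectively, must visit $N_1$, cannot visit both $N_{t-1}$ and $N_t$, and visits all or none of $N_h$. In the other five cases a tight cycle consists of at most three paths in distinct blocks, so any two of these paths are adjacent. In (E2) it visits $N_1$ or $N_2$, and in (E5) it visits $N_1$ or $R$. If it visits $N_t$, then it visits $N_1$ in (E3), and it visits $R$ in (E4) by (3). These facts give the five equations.

It remains to consider the case in which (i) and (ii) hold and $n_{t-1}=n_t=1$. Comparing (ii) with (3) gives $n_q=1$ and equality in (3). Then (i) gives $n_1=1$. Thus $p=q+r+1$, and the tight cycles are those containing all of $R$. If $r=0$, the face is all of $Q^n_p$. If $r\ge2$, it lies strictly inside the proper face of a degree constraint. The case $r=1$ was excluded.

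*Sufficiency.* Assume (i)–(iii) and none of (E1)–(E5). By (iii) and (3), $n_h\ge2$. The ordering of the sizes gives:

- (a) every $(q+1)$-subset of $\{1,\dots,q+2\}$ is feasible;
- (b) every $(q+1)$-set containing $\{1,\dots,q-1\}$ is feasible;
- (c) $\{1,\dots,q,s\}$ is slack for $q<s\le h$.

We obtain tight cycles as follows. Given a feasible $I$, choose any nodes of $R$, one or more nodes of one $N_s$ with $s\in I$, and one node from each of the other $q$ blocks indexed by $I$. By (3), this is at most $n_1+q+r\le p$ nodes. Enlarge the set to a $p$-subset of $U_I$; if $I$ is slack, any one unchosen node can be avoided. Every cyclic order that keeps the nodes of each $N_s$ consecutive is then tight.

In particular, the face is nonempty. It is proper by Corollary 3, since $a$ has value 0 on a 2-cycle within $N_1$ and value 2 on a cycle $(1,2)$. Let all tight cycles have cost $c_0$ under $c$. We must reduce $c$ to zero by subtracting potential vectors and multiples of $\mathbf 1$ and $a$, adjusting $c_0$ as we go.

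*Step 1: costs depend only on blocks.* In each nonempty block $B$ fix a node $u$, and use potentials to make $c_{uv}=c_{vu}$ for all other $v\in B$. We show that interchanging $u$ and such a node $v$ leaves $c$ unchanged. This suffices, because these interchanges generate all permutations of $B$.

Let $K$ be the first of $B,R,N_1,N_2$ that is not contained in $\{u,v\}$. Thus either $K=B$ or $B=\{u,v\}$. Take any $k\in K\setminus\{u,v\}$ and any $i\notin K\cup B$. Every node other than $u,v$ can serve as one of $i,k$.

If $i,u,k$ lie in three different sets $N_s$, then $r=0$, so $q\ge2$, and one of the three sets is $N_1$. In every case, therefore, (b) provides a tight cycle containing the path $i,u,v,k$. Swapping $u$ and $v$ gives

$$
c_{iu}-c_{iv}=c_{uk}-c_{vk}.
$$

Since $i$ and $k$ vary independently, both sides equal a constant $\theta$.

Choose a slack set $I$ from (c) with $B\subseteq U_I$. Since (E1) fails, $U_I$ contains $K$ and at least three nonempty blocks. So some tight cycle contains a path $i,u,k$ and avoids $v$. Replacing $u$ by $v$ gives $2\theta=0$. Hence $c_{iu}=c_{iv}$ and $c_{uk}=c_{vk}$. Reversing all these cycles gives $c_{ui}=c_{vi}$ and $c_{ku}=c_{kv}$, as required.

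*Step 2: contraction.* For each block $B$ with at least two nodes, let $\lambda_B$ be the cost of its internal arcs. If $B\ne N_1$, (c) provides a tight cycle that visits at least two nodes of $N_1$ and a node $u\in B$, but avoids a node $v\in B$. Inserting $v$ after $u$ and skipping a node of $N_1$ gives $\lambda_B=\lambda_{N_1}$. Subtracting $\lambda_{N_1}\mathbf 1$, we may assume that all arcs within blocks cost zero.

Contract each $N_s$ to a node $s$, and contract $R$, if nonempty, to a node 0. Let $\gamma$ denote the resulting costs. For feasible $I$, every cycle on $I\cup\{0\}$ (on $I$ if $r=0$) has cost $c_0$.

*Step 3: the case $r\ge1$.* Reduce $\gamma$ at node 0 and put $w_j=\gamma_{0j}$. For feasible $I$, Lemma 2 gives

$$
\gamma_{ij}-w_j=\varepsilon(I):=\frac{c_0-w(I)}{q}\qquad(i\ne j\in I). \tag{5}
$$

We claim that $\varepsilon(I)=0$ for every feasible $I$. Inserting node 0 into an arc within $I$ changes the cost by $-\varepsilon(I)$. If $r\ge2$, take a tight cycle in $U_I$ that visits all of $R$ consecutively. Moving one node of $R$ into an arc between two sets $N_s$ gives another tight cycle, which proves the claim.

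If $r=1$ and $I$ is slack, a tight cycle can avoid $R$. So the cycles on $I$ also cost $c_0$, and $\varepsilon(I)=0$. This extends to all feasible sets as follows.

- Let $q\ge2$. By (5), feasible sets sharing two indices have the same $\varepsilon$. The sets in (b) are linked by exchanges of one index, one of them is slack, and every pair of indices lies in one of them. The claim follows.
- Let $q=1$. Since (E4) and (E5) fail, $\{2,3\}$ and all sets $\{1,s\}$ are slack. So $w_1+w_s=w_2+w_3=c_0$ for $s\ge2$, and every $w_j$ equals $c_0/2$. Again the claim follows.

Now (5) and (b) give $\gamma_{ij}=w_j$ for all distinct $i,j\ge1$. Also $w(I)=c_0$ for all feasible $I$. Hence $w_1=\dots=w_{q+2}$ by (a), and $w_s=w_{q+1}$ for $s>q$ by (b). Therefore $c=w_1a$.

*Step 4: the case $r=0$.* Here $q\ge2$. Let $C=\{1,\dots,\max(q+2,5)\}$. By (a) and the failure of (E2), we have $|C|\le t$, and every $(q+1)$-subset of $C$ is feasible. Apply Corollary 3 to the $(q+1)$-cycles within $C$. After subtracting a multiple of $a$ and a potential vector, $\gamma$ vanishes within $C$, and $c_0=0$. Choose the potentials of the nodes $s\notin C$ so that $\gamma_{1s}=0$.

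Fix $s\notin C$. For distinct $i,j\in C$, we have $\gamma_{is}+\gamma_{sj}=0$ whenever $\{i,s,j\}$ lies in a feasible subset of $C\cup\{s\}$. By (b) and the failure of (E3), this applies if $1\in\{i,j\}$ or $\{i,j\}=\{2,3\}$. Taking $(i,j)=(1,3),(2,3),(2,1)$ in turn gives $\gamma_{s3}=\gamma_{2s}=\gamma_{s1}=0$. The pairs $(1,j)$ and $(j,1)$ then give $\gamma_{sj}=\gamma_{js}=0$ for all $j\in C\setminus\{1\}$.

Finally, for distinct $s,s'\notin C$, a cycle on $\{1,\dots,q-1,s,s'\}$ through the arc from $s$ to $s'$ gives $\gamma_{ss'}=0$. Thus $c=0$. $\square$

## References

[1] X. Berenguer, A characterization of linear admissible transformations for the $m$-travelling salesmen problem, European J. Oper. Res. 3 (1979) 232–238.

[2] P.C. Gilmore, E.L. Lawler, D.B. Shmoys, Well-solved special cases, in: E.L. Lawler et al. (Eds.), The Traveling Salesman Problem, Wiley, New York, 1985, pp. 87–143.

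[3] M. Grötschel, M.W. Padberg, Polyhedral theory, in: E.L. Lawler et al. (Eds.), The Traveling Salesman Problem, Wiley, New York, 1985, pp. 251–305.

[4] M. Hartmann, Ö. Özlük, Facets of the $p$-cycle polytope, Discrete Appl. Math. 112 (2001) 147–178.

[5] S.N. Kabadi, A.P. Punnen, On cost matrices with two and three distinct values of Hamiltonian paths and cycles, preprint, Optimization Online, 2004.

[6] V. Kaibel, R. Stephan, On cardinality constrained cycle and path polytopes, arXiv:0710.3036, 2007.

[7] G.L. Nemhauser, L.A. Wolsey, Integer and Combinatorial Optimization, Wiley, New York, 1988.

[8] M. Queyranne, Y. Wang, Hamiltonian path and symmetric travelling salesman polytopes, Math. Programming 58 (1993) 89–110.

[9] R. Stephan, Facets of the $(s,t)$-$p$-path polytope, arXiv:math/0606308, 2006.
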